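# Locating a minisum circle through two facilities: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minisum circle minimizes a positively weighted sum of Euclidean distances to finitely many facilities in the plane. By a theorem of Brimberg, Juel and Schöbel, every such circle passes through at least two facility locations, provided that the facilities do not all coincide. We give a short proof without derivatives, based on rotational symmetry and the triangle inequality. Points and straight lines are included as limiting circles.

## 1 Introduction

Brimberg, Juel and Schöbel [1, Theorem 1] proved that every minisum circle contains at least two facility locations. This settled a question from Schöbel [7] and strengthened the result of Drezner, Steiner and Wesolowsky [2] that some optimal circle contains one. The corresponding property of lines is older; see Wesolowsky [8] and Korneenko and Martini [4]. Nievergelt [6] obtained the two-point property for spheres in higher dimensions. The wider theory is treated by Körner [5], and approximation algorithms by Har-Peled [3].

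The proof in [1] has five ingredients. One lemma excludes radius zero, and a second uses a weighted median to move the circle onto a facility. A calculation of second derivatives then shows that the objective has negative Laplacian as a function of the center. A separate argument treats a center lying at a facility, where these derivatives do not exist. Straight lines are handled by citing [4].

In this note a single elementary lemma replaces all five. We perturb the circle at random, keeping one of its points fixed, and show that *each* facility off the circle gets closer on average. No result from location theory is used.

Two ideas are borrowed. Moving the center while holding one point of the circle fixed comes from [1], and our inequality is the mean value counterpart of the Laplacian inequality there. Turning a line about one of its points is a standard device in line location. The step that appears to be new is that, inside the average, the fixed point can be exchanged for the point of the circle nearest to the facility. After this exchange only the triangle inequality is needed. Our comparison is with the preprint version of [1]; the proofs in its journal version and in [5, 6] were not available to us.

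Section 2 fixes the notation, and Section 3 contains the whole proof. Sections 4 and 5 add short complements for variable and fixed radius, on which the proof does not depend. Section 6 concludes.

## 2 Notation

The facilities are points $A_1,\dots,A_n$ of the plane with weights $w_1,\dots,w_n>0$. We assume throughout that they occupy at least two distinct locations. This includes the setting of [1], a set of $n\ge4$ points.

Euclidean distance is written $d$. A *circle* $C$ is either an ordinary circle $(O,r)$ with center $O$ and radius $0\le r<\infty$, or a straight line, regarded as in [1] as the limit $r\to\infty$. The distance from a point $A$ to a nearest point of $C$ is $d(C,A)$, so that

$$d(C,A)=|d(O,A)-r|\qquad\text{for } C=(O,r).$$

Problem (P) asks for a circle minimizing

$$f(C)=\sum_{j=1}^n w_j\,d(C,A_j).$$

The letter $E$ denotes expectation.

## 3 Improving a circle with variable radius

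Given a circle $C$, a point $Q\in C$ and $\varepsilon>0$, define a random circle $C_\varepsilon$ through $Q$ as follows.

- If $C=(O,r)$, choose $X$ uniformly on the circle $(O,\varepsilon)$, and let $C_\varepsilon$ be the circle through $Q$ with center $X$.
- If $C$ is a line, turn it about $Q$ through the angle $\varepsilon$ or $-\varepsilon$, each with probability $1/2$.

**Lemma 1** *If $A\notin C$, then $E\,d(C_\varepsilon,A)<d(C,A)$ for all sufficiently small $\varepsilon>0$.*

Proof:
Let $C=(O,r)$, let $B$ be a point of $C$ nearest to $A$, and let $2\varepsilon<d(C,A)$.

(a) The difference $d(X,A)-d(X,Q)$ is within $2\varepsilon$ of $d(O,A)-r$, so its sign does not depend on $X$.

(b) A rotation about $O$ takes $Q$ to $B$ and preserves the distribution of $X$, so $E\,d(X,Q)=E\,d(X,B)$.

(c) By the triangle inequality, $|d(X,A)-d(X,B)|<d(A,B)$ unless $X$ lies on the line $AB$, which has probability zero.

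Using (a), (b) and (c) in turn,

$$
\begin{aligned}
E\,d(C_\varepsilon,A)&=\bigl|E\,d(X,A)-E\,d(X,Q)\bigr|\\
&=\bigl|E\,d(X,A)-E\,d(X,B)\bigr|\;<\;d(A,B)=d(C,A).
\end{aligned}
$$

If $C$ is a line, take it as the $x$-axis with origin $Q$, and write $A=(a,b)$ with $b\ne0$. The two turned lines are at distances $|b\cos\varepsilon\pm a\sin\varepsilon|$ from $A$. For small $\varepsilon$ both expressions inside the bars have the sign of $b$, so the mean distance is $|b|\cos\varepsilon<|b|=d(C,A)$. $\diamond$

**Theorem 1** *If the facilities occupy at least two distinct locations, then every optimal circle for (P) passes through at least two of these locations.*

Proof:
Suppose that $C$ contains at most one facility location. Let $Q$ be that location, or any point of $C$ if there is none. Facilities at $Q$ remain on $C_\varepsilon$. All other facilities lie off $C$, and there is at least one of them. Summing Lemma 1 over these with their weights gives $E\,f(C_\varepsilon)<f(C)$ for small $\varepsilon$. Hence some outcome of $C_\varepsilon$ is strictly better than $C$. $\diamond$

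The argument applies as written when $r=0$, where $B=Q=O$, and when a facility lies at the center, where any $B\in C$ will do. Since $\varepsilon$ may be arbitrarily small, it also shows that a circle through fewer than two locations is not even a local minimum.

## 4 Complements for the variable radius case

Theorem 1 concerns all optimal circles. For completeness, we add the usual compactness argument showing that there is one; see also [6].

**Lemma 2** *Problem (P) has an optimal solution, possibly a line. Its value is the infimum of $f$ over circles of finite radius.*

Proof:
For a point $Q$ and a unit vector $u$, put $C(Q,u,r)=(Q+ru,r)$, and let $C(Q,u,\infty)$ be the line through $Q$ with normal $u$. With $v=A-Q$,

$$\|v-ru\|-r=\frac{\|v\|^2-2r\langle v,u\rangle}{\|v-ru\|+r}\longrightarrow-\langle v,u\rangle\qquad(r\to\infty),$$

uniformly in $u$ and in bounded $v$. Thus $f(C(Q,u,r))$ is continuous in $(Q,u,r)$ for $r\in[0,\infty]$. In particular, admitting lines does not lower the infimum.

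Fix a circle $C'$. Every circle $C$ with $f(C)\le f(C')$ meets the closed disc $D$ of radius $f(C')/w_1$ about $A_1$. It therefore suffices to minimize over the compact set $D\times S^1\times[0,\infty]$. $\diamond$

The number two in Theorem 1 cannot be raised to three. According to [1], the first example is due to Peeters and appears in [7]. For one that is easy to check, give weight 2 to the points $(0,\pm3)$ and weight 1 to the points $(\pm2,0)$. Up to symmetry, the circles through three of them are

$$\bigl((-\tfrac54,0),\tfrac{13}4\bigr)\quad\text{and}\quad\bigl((0,\tfrac56),\tfrac{13}6\bigr),$$

with values $5/2$ and $10/3$. Neither is optimal, because $((0,0),3)$ has value 2.

Since Lemma 1 treats each facility separately, its proof also covers concave costs, in any dimension $k\ge2$. Points and hyperplanes count as spheres in the next statement.

**Corollary 1** *Let $A_1,\dots,A_n\in\mathbb R^k$, $k\ge2$, occupy at least two distinct locations. Let $\varphi_1,\dots,\varphi_n:[0,\infty)\to\mathbb R$ be continuous, concave and strictly increasing. Then every sphere $C$ minimizing $\sum_j\varphi_j(d(C,A_j))$ passes through at least two of the locations.*

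Proof:
Lemma 1 holds in $\mathbb R^k$ with the same proof. For finite radius, take $X$ uniform on the sphere $(O,\varepsilon)$. For a hyperplane $x_k=0$ with origin $Q$, turn it in the $(x_1,x_k)$-plane. For $A_j\notin C$ and small $\varepsilon$, Jensen's inequality gives

$$E\,\varphi_j\bigl(d(C_\varepsilon,A_j)\bigr)\le\varphi_j\bigl(E\,d(C_\varepsilon,A_j)\bigr)<\varphi_j\bigl(d(C,A_j)\bigr).$$

Choose $Q$ and sum as in the proof of Theorem 1. $\diamond$

## 5 Improving a circle with fixed radius

Return to the plane and the objective $f$, and suppose that the radius is prescribed. The circles $C_\varepsilon$ are then no longer feasible in general. Lemma 1 nevertheless gives the following condition, which is obtained from second derivatives in [1, Lemma 8].

**Corollary 2** *Let $C=(O,r)$ minimize $f$ among circles of a given finite radius $r$, and suppose that no facility lies on $C$. Then the total weight $W_+$ outside $C$ exceeds the total weight $W_-$ inside $C$.*

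Proof:
Take any $Q\in C$ and a small $\varepsilon$, and let $X$ and $C_\varepsilon$ be as in Section 3. Put $\delta=E\,d(X,Q)-r$. Since $E\,X=O$, convexity of the distance gives $\delta\ge0$.

Each facility lies on the same side of $(X,r)$ and of $C_\varepsilon$ as it does of $C$. Replacing $C_\varepsilon$ by $(X,r)$ therefore adds $\delta$ to the mean distance of each outside facility and subtracts $\delta$ from that of each inside facility. By optimality and Lemma 1,

$$f(C)\le E\,f((X,r))=E\,f(C_\varepsilon)+\delta(W_+-W_-)<f(C)+\delta(W_+-W_-).$$

Hence $W_+>W_-$. $\diamond$

## 6 Conclusion

The two-point property follows from a fact about one circle and one point off it: a suitable small random perturbation, with a point of the circle held fixed, reduces their mean distance. The same perturbation serves all facilities at once, so the weights enter only in the final sum.

For finite radius, the proof uses only the transitivity of rotations about the center and the almost sure strictness of the triangle inequality. This suggests trying the same approach on location problems in other spaces with rotational symmetry.
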